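# A Reflection Principle for Upper Spacings under von Mises' Condition, with Application to Testing the Generalized Pareto Fit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the spacings of the $k$ largest of $n$ i.i.d. observations, where $k\to\infty$ and $k/n\to0$. We assume von Mises' condition with a square-integral bound on the remainder; a remainder of order $o((\log k)^{-3/2})$ suffices. The extreme value index $\gamma$ may range over any compact interval. Over this nonparametric class, the spacings are asymptotically equivalent in Le Cam's sense to a Gaussian regression whose covariance depends only on $|\gamma+1/2|$.

A reflection principle follows. One randomization, the same for the whole class, turns spacings with index $\gamma$ into spacings with index $-1-\gamma$, with a total variation error that tends to zero. Within the same framework we show that tails are totally ordered in information by $|\gamma+1/2|$, and we find the minimax separation rate of location invariant tests of a generalized Pareto tail.

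*AMS Subject Classification:* primary 62G32, 62B15; secondary 62G10, 62G30

*Key words:* asymptotic equivalence, extreme value index, Le Cam distance, minimax test, non-regular model, spacings

## 1 Introduction

Much of the asymptotic theory of extreme value statistics rests on Gaussian approximations to tail processes. Drees, de Haan and Li (2002) proved such an approximation for the tail empirical distribution function (d.f.) and derived from it a Cramér–von Mises test of the extreme value condition. Their test requires $\gamma>-1/2$. This bound is familiar from likelihood theory: the generalized extreme value family is differentiable in quadratic mean exactly when $\gamma>-1/2$ (Bücher and Segers, 2017). Dietrich, de Haan and Hüsler (2002) avoid the bound by using a different statistic. Both papers find the limit law of a given statistic, which leaves open what the best procedure can achieve.

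We determine the Gaussian form of the statistical experiment itself, for location invariant inference and all real $\gamma$. In this experiment $-1/2$ turns out to be a centre of symmetry.

Let $Y_1\ge\dots\ge Y_n$ be the order statistics of $n$ i.i.d. observations with d.f. $F$, and let $U:=(1/(1-F))^{\leftarrow}$. Throughout we assume von Mises' condition. That is, near infinity $U$ is twice continuously differentiable with $U'>0$, and $a(x):=xU'(x)$ satisfies
$$\gamma_F(x):=\frac{xa'(x)}{a(x)}\to\gamma\in\mathbb R\qquad(x\to\infty).\tag{1.1}$$
Then $F$ is in the domain of attraction of the extreme value d.f. with index $\gamma$. The remainder is measured by
$$A_F(x):=\sup_{y\ge x}|\gamma_F(y)-\gamma|,$$
with $A_F(x):=\infty$ if the stated regularity of $U$ fails somewhere in $[x,\infty)$.

Let $k=k_n\to\infty$ with $k/n\to0$. A procedure based on $Y_1,\dots,Y_k$ is location invariant if and only if it depends only on the spacings
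$$S:=(Y_i-Y_{i+1})_{1\le i<k}.$$
The $i$th spacing is typically of size $e^{h(i)}$, where
$$h(t):=\log\frac{a(n/t)}{t}.$$
Generalized Pareto tails are those for which $h$ is an affine function of $\log t$. We compare $S$ with the observation of
$$dZ(t)=h(t)\,dt+dW(t)-(1+\gamma)\frac{W(t)}t\,dt,\qquad 1\le t\le k,\quad Z(1)=0,\tag{1.2}$$
where $W$ is a standard Brownian motion on $[0,k]$.

Let $K$ be the operator on $L^2[1,k]$ with kernel $1/\max(s,t)$. It is the covariance operator of $W(t)/t$, and $0\le K\le4$ by Hardy's inequality. For $f\in L^2[1,k]$, the covariance of $\int f\,dW$ and $\int f(t)W(t)t^{-1}dt$ is $\langle f,Kf\rangle/2$. Hence
$$\operatorname{Var}\int_1^kf\,dZ=\langle f,(I+\lambda K)f\rangle,\qquad \lambda:=\gamma(1+\gamma)=(\gamma+\tfrac12)^2-\tfrac14 .\tag{1.3}$$
So the noise in (1.2) has the same law for $\gamma$ and for $-1-\gamma$. Our main result carries this symmetry over to the data.

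The closest earlier result is due to Drees (2001). For $\gamma>0$ he proved weak convergence of local experiments around a Pareto law to a white noise model. Falk (1995) treated local asymptotic normality of upper order statistics in parametric models, and Janssen and Marohn (1994) related Gaussian limit experiments to the information in finitely many extremes. The equivalence below is uniform over a class that need not shrink at the rate $k^{-1/2}$, and it includes $\gamma\le-1/2$. It is not covered by the theorem of Nussbaum (1996), which requires densities bounded away from zero. Ray and Schmidt-Hieber (2019) showed that this theorem can fail for small densities.

Regression models for spacings of log-observations go back to Feuerverger and Hall (1999) and Beirlant et al. (1999). For $\gamma=0$, (1.3) is the classical fact that $W(t)-\int_0^tW(s)s^{-1}ds$ is a Brownian motion; see Yor (1992, Chapter 1). A trace of the symmetry $\gamma\leftrightarrow-1-\gamma$ appears in the optimal weights of the refined Pickands estimators of Drees (1995). We know of no earlier statement of it for experiments or for data.

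Section 2 states the results, and Section 3 contains two lemmas on Brownian motion. The intermediate spacings are treated in Section 4 and the extreme ones in Section 5. Section 6 gives the proofs for reflection, ordering and testing.

## 2 Main results

We write $\|P-Q\|:=\sup_B|P(B)-Q(B)|$. For experiments $\mathcal E=(P_\theta)$ and $\mathcal G=(Q_\theta)$ let
$$\delta(\mathcal E,\mathcal G):=\inf_\Lambda\sup_\theta\|\Lambda P_\theta-Q_\theta\|,$$
where $\Lambda$ runs through the Markov kernels. Let $\Delta(\mathcal E,\mathcal G)$ be the larger of $\delta(\mathcal E,\mathcal G)$ and $\delta(\mathcal G,\mathcal E)$. If $\Delta\to0$, the two experiments admit asymptotically the same risk functions in all decision problems with uniformly bounded loss.

Fix $\bar\gamma>0$ and put
$$w:=1+\min\big(|\gamma+\tfrac12|^{-1},\log k\big).$$
For $\varepsilon_n>0$, let $\mathcal F_n$ be the class of all $F$ that satisfy (1.1) with $\gamma\in[-1-\bar\gamma,\bar\gamma]$ and
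$$w^2\int_1^{8k}A_F(n/t)^2\,\frac{dt}t\le\varepsilon_n.\tag{2.1}$$
Location and scale are unrestricted. Denote by $P_{n,F}$ the law of $S$. Let $\mathcal E_n$ and $\mathcal G_n$ be the experiments of observing $S$ and $Z$, respectively, with parameter $F\in\mathcal F_n$.

**Theorem 2.1.** *$\Delta(\mathcal E_n,\mathcal G_n)\to0$ if and only if $\varepsilon_n\to0$.*

**Remark 2.1.** (i) Condition (2.1) holds with some $\varepsilon_n\to0$ whenever $A_F(n/(8k))^2\log^3k\to0$. Drees, de Haan and Li (2002) need no differentiability, but they need a remainder of order $k^{-1/2}$.

(ii) If $\gamma\ne-1/2$ and $\int^\infty A_F(x)^2x^{-1}dx<\infty$, then every intermediate sequence is admissible. This covers polynomially decreasing remainders. It also covers the normal, gamma and Weibull laws, for which $A_F(x)=O(1/\log x)$.

We call $F^*$ a *mirror image* of $F\in\mathcal F_n$ if its scale function is
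$$a^*(x)=\frac1{x\,a(x)},\qquad x>\frac n{8k}.$$
Then $F^*$ has index $-1-\gamma$, and $\gamma_{F^*}=-1-\gamma_F$ on this range. In particular $F^*\in\mathcal F_n$. For example, the exponential and the uniform law are mirror images of each other.

Apart from the most extreme spacings, the reflection can be carried out by an explicit map. Let $N:=\lfloor k^{1/3}\rfloor$, $2\le J<N$ and $m:=J^3$. Put
$$t_j:=j^3\quad(J\le j<N),\qquad t_N:=k,\qquad b_j:=t_{j+1}-t_j.$$
If its entries are positive, $B:=(Y_i-Y_{i+1})_{m\le i<k}$ is in one-to-one correspondence with
$$L_j:=\log\frac{Y_{t_j}-Y_{t_{j+1}}}{b_j},\qquad \mathbf u_j:=\Big\{\frac{Y_{t_j}-Y_i}{Y_{t_j}-Y_{t_{j+1}}}:t_j<i<t_{j+1}\Big\},\qquad J\le j<N.$$
Define $T$ by the following substitutions, the second of which is applied to each $u\in\mathbf u_j$:
$$L_j\mapsto-L_j-\frac1{b_j}\int_{t_j}^{t_{j+1}}\log(nt)\,dt,\qquad u\mapsto\frac{1-u}{1-\theta_ju},\quad\theta_j:=1-\sqrt{t_j/t_{j+1}}.\tag{2.2}$$
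If there are ties, let $T$ be the identity. The map $T$ is an involution, so it loses no information.

**Theorem 2.2 (reflection principle).**

*(i) If $\varepsilon_n\to0$, there are Markov kernels $M_n$ such that*
$$\sup_{F\in\mathcal F_n}\|M_nP_{n,F}-P_{n,F^*}\|\to0 .$$

*(ii) Let $F$ satisfy (1.1) with $\gamma\in[-1-\bar\gamma,\bar\gamma]$ and $A_F(n/(8k))<\infty$. The total variation distance between the law of $T(B)$ under $F$ and the law of $B$ under $F^*$ is at most*
$$C\Big(k^{1/6}A_F\big(\tfrac n{8k}\big)+m^{-1/6}\log^2m+\frac kn\Big),$$
*where $C$ depends only on $\bar\gamma$.*

Limit theorems for location invariant statistics with $\gamma>-1/2$ therefore have counterparts for $\gamma<-1/2$. Here is one instance.

**Corollary 2.1.** *Let $F$ satisfy (1.1) with $-1-\bar\gamma\le\gamma<-1/2$. Suppose that $\gamma_F-\gamma$ eventually has constant sign, that $|\gamma_F-\gamma|$ is regularly varying, and that $\sqrt kA_F(n/k)\to0$. From the output of $M_n$ compute the generalized Pareto maximum likelihood estimator $\hat\gamma^*$, and the test statistic of Drees, de Haan and Li (2002, Theorem 2.2 and Example 2.1) with weight exponent at least $1$.*

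*Then this statistic converges in distribution to their limit for the index $-1-\gamma$. Moreover, $\sqrt k(-1-\hat\gamma^*-\gamma)$ converges in distribution to $N(0,\gamma^2)$.*

Next we compare arbitrary indices. Let $\alpha_n>0$ satisfy
$$\alpha_n^2\log^3k\to0.\tag{2.3}$$
Let $\mathcal L_n$ be the set of positive $C^1$ functions $\ell$ on $[1,\infty)$ for which $x\ell'(x)/\ell(x)$ tends to $0$ and is bounded in modulus by $\alpha_n$ on $[n/(8k),\infty)$. For fixed $\gamma$, let $\mathcal E_n(\gamma)$ be the experiment of observing $S$ when $a(x)=x^\gamma\ell(x)$, with parameter $\ell\in\mathcal L_n$.

**Theorem 2.3.** *Under (2.3), for all $\gamma,\gamma'\in\mathbb R$,*
$$\delta\big(\mathcal E_n(\gamma),\mathcal E_n(\gamma')\big)\to0\iff|\gamma+\tfrac12|\le|\gamma'+\tfrac12| .$$

Thus the reflection is the only equivalence among these experiments, and the index $-1/2$ is the most informative one.

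Finally we consider power. Let $\mathcal H_n$ consist of all $F$ that satisfy (1.1) with $\gamma\in[-1-\bar\gamma,\bar\gamma]$ and $A_F(n/(8k))\le\alpha_n$. Put
$$d_n(F)^2:=\inf_{p,q\in\mathbb R}\frac1k\int_1^k\big(h(t)-p-q\log t\big)^2dt .$$
This vanishes exactly when $U$ agrees on $[n/k,n]$ with the tail quantile function of a generalized Pareto law. Consider the hypotheses
$$F\in\mathcal H_n,\ d_n(F)=0\qquad\text{against}\qquad F\in\mathcal H_n,\ d_n(F)\ge r .$$
Let $R_n(r)$ be the infimum, over randomized tests based on $S$, of the sum of the maximal error probabilities of the two kinds.

**Theorem 2.4.** *Assume (2.3) and $k\alpha_n^2\to\infty$, and put $r_n^*:=\alpha_n^{1/5}k^{-2/5}$. Then $R_n(r_n)\to0$ if $r_n/r_n^*\to\infty$, and $R_n(r_n)\to1$ if $r_n/r_n^*\to0$. The second assertion remains true if $\gamma$ is fixed at any known value.*

## 3 Perturbations of Brownian Motion

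From now on $c:=1+\gamma$, and constants $C$ depend only on $\bar\gamma$. The Cameron–Martin space of a Brownian motion or bridge is denoted by $\mathbb H$, with norm $\|g\|_{\mathbb H}=\|g'\|_2$. The first lemma is a quantitative form of the Gaussian change of variables formula; compare Ramer (1974).

**Lemma 3.1.** *Let $W$ be a Brownian motion or bridge on a compact interval, $(g_i)$ an orthonormal basis of $\mathbb H$, and $\xi_i:=\int g_i'\,dW$. Let*
$$\varphi=\sum_i\xi_iv_i+\psi(\xi_1,\dots,\xi_d),$$
*where $\sum\|v_i\|_{\mathbb H}^2<\infty$ and $\psi:\mathbb R^d\to\mathbb H$ is $C^1$. Suppose that, for some $\eta\le1/2$, we have $E\|\varphi\|_{\mathbb H}^2\le\eta^2$ and $\sum_i\|\partial\varphi/\partial\xi_i\|_{\mathbb H}^2\le\eta^2$ everywhere. Then the laws of $W+\varphi$ and $W$ are within $\eta$ in total variation.*

**Proof.** For $p\ge d$, drop the terms with $i>p$ and project onto the span of $g_1,\dots,g_p$. This gives a map $\varphi_p:\mathbb R^p\to\mathbb R^p$ with the same two bounds, and $\mathrm{id}+\varphi_p$ is a diffeomorphism. The Kullback–Leibler divergence of the law of $\xi+\varphi_p(\xi)$ from that of $\xi=(\xi_1,\dots,\xi_p)$ equals
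$$E\big[\tfrac12|\varphi_p|^2+\langle\xi,\varphi_p\rangle-\log\det(I+D\varphi_p)\big].$$
Integration by parts gives $E\langle\xi,\varphi_p\rangle=E\operatorname{tr}D\varphi_p$. Also
$$|\operatorname{tr}D\varphi_p-\log\det(I+D\varphi_p)|\le\sum_{l\ge2}\eta^l/l\le\eta^2 .$$
Pinsker's inequality now proves the assertion for $W+\varphi_p$. Finally, $\varphi_p\to\varphi$ in mean square in $\mathbb H$, and total variation distance is lower semicontinuous under weak convergence. □

The noise in (1.2) is the image of $W$ under $\mathcal Dg:=g'-cg/t$. We shall absorb approximation errors into $W$ by means of a right inverse of $\mathcal D$.

**Lemma 3.2.** *Let $1\le m<k$ and $\omega(t):=\min(w,(t/m)^{1/10})$. There is a linear map $R$ from $L^2[m,k]$ to the Cameron–Martin space of Brownian motion on $[0,k]$ such that*
$$\mathcal DRf=f\ \text{ on }[m,k],\qquad\|Rf\|_{\mathbb H}\le C\|\omega f\|_2 .$$
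*If $\gamma\le-0.55$, then in addition $(Rf)(m)=0$.*

**Proof.** We solve $\mathcal Dg=f$ on $[m,k]$ and extend $g$ linearly to $[0,m]$, with $g(0)=0$. Put $t=me^x$ for $0\le x\le l:=\log(k/m)$, and let $\tilde g(x):=t^{-1/2}g(t)$, $\tilde f(x):=t^{1/2}f(t)$ and $q:=\gamma+1/2$. The equation becomes $\tilde g'=q\tilde g+\tilde f$. Moreover $\|\tilde f\|_2=\|f\|_2$ and
$$\|g\|_{\mathbb H}^2\le\tilde g(0)^2+2\|\tilde f\|_2^2+2c^2\|\tilde g\|_2^2 .$$
Two solutions are
$$\tilde g_1(x)=\int_0^xe^{q(x-y)}\tilde f(y)\,dy,\qquad\tilde g_2(x)=-\int_x^le^{q(x-y)}\tilde f(y)\,dy .$$
The inequalities of Young and Cauchy–Schwarz give $\|g_1\|_{\mathbb H}\le Cw\|f\|_2$ if $q\le0$, and $\|g_2\|_{\mathbb H}\le Cw\|f\|_2$ if $q\ge0$. If $q\ge-1/20$, Cauchy–Schwarz also gives
$$|\tilde g_2(x)|\le\sqrt{10}\,e^{-x/10}\,\|(t/m)^{1/10}f\|_2,$$
so that $\|g_2\|_{\mathbb H}\le C\|(t/m)^{1/10}f\|_2$.

If $q\le-1/20$, then $w\le21$, and we take $Rf:=g_1$. Otherwise we split $f$ according to whether $(t/m)^{1/10}\le w$ or not. For the first part we use $g_2$. For the second part we use $g_1$ if $q<0$ and $g_2$ if $q\ge0$. □

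## 4 Approximation to the Intermediate Spacings

Let $\Gamma_1<\Gamma_2<\dots$ be the points of a standard Poisson process. The $k$ smallest of $n$ uniform order statistics, multiplied by $n$, are within $Ck/n$ of $(\Gamma_1,\dots,\Gamma_k)$ in total variation (Reiss, 1989, Chapter 5). At this cost we assume from now on that
$$Y_i=V(\Gamma_i),\qquad V(t):=U(n/t),$$
where $V$ is defined arbitrarily for $t\ge n$.

The function $\bar A(t):=A_F(n/t)$ is nondecreasing, so (2.1) implies $\bar A(4k)\le C\varepsilon_n^{1/2}$. For $0<t\le4k$ we have
$$V'(t)=-e^{h(t)},\qquad|h'(t)+c/t|\le\bar A(t)/t.\tag{4.1}$$

We first define the kernels. The increments of a path $Z$ on $[m,k]$ are in one-to-one correspondence with the block means and bridges
$$L_j=\frac{Z(t_{j+1})-Z(t_j)}{b_j},\qquad\beta_j(u)=\frac{ub_jL_j-Z(t_j+ub_j)+Z(t_j)}{\sqrt{b_j}},\quad0\le u\le1.\tag{4.2}$$
By Komlós, Major and Tusnády (1975), the empirical process $\mathbb G_\nu$ of $\nu$ uniform variables and a Brownian bridge $\beta$ can be coupled so that
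$$P\{\sqrt\nu\sup|\mathbb G_\nu-\beta|>C_1\log\nu+x\}\le C_2e^{-C_3x},\qquad x>0,\tag{4.3}$$
with absolute constants. Let $\mu_j$ be the resulting joint law of the sample and the bridge for $\nu=b_j-1$.

The kernel $\Lambda$ from paths to spacings keeps the $L_j$. It draws the $\mathbf u_j$ independently from their $\mu_j$-conditional laws given $\beta_j$. The kernel $\Lambda'$ from spacings to paths keeps the $L_j$ and draws $\beta_j$ given $\mathbf u_j$ in the same way. Neither kernel depends on $F$. The use of (4.3) to couple likelihoods follows Nussbaum (1996).

Write $Z[W]$ for the increments of (1.2) on $[m,k]$.

**Proposition 4.1.** *Let $F\in\mathcal F_n$ and $\eta:=C_0(\varepsilon_n^{1/2}+m^{-1/6}\log^2m)$, where $C_0=C_0(\bar\gamma)$ is sufficiently large.*

*(i) The image of the law of $B$ under $\Lambda'$ is within $\eta$ of the law of $Z[W]$.*

*(ii) There are a Brownian motion $W^\circ$ and a random variable $\Gamma^\circ$ with the following property. If, given both, $B^\circ$ is drawn from $\Lambda(\,\cdot\mid Z[W^\circ])$, then the law of $(\Gamma^\circ,B^\circ)$ is within $\eta$ of that of $(\Gamma_m,B)$. Moreover,*
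$$P\{|\Gamma^\circ-m-W^\circ(m)|>m^{3/8}\}\le\eta+m^{1/4}\eta^2,$$
*and $P\{\Gamma^\circ\ne m+W^\circ(m)\}\le\eta$ if $\gamma\le-0.55$.*

**Proof.** We may assume $\eta<1$, so that $J$ is large and $\varepsilon_n$ is small. Note that $b_j\asymp j^2$. Hellinger distance is denoted by $H$.

*Step 1: the block boundaries.* The entropy of the gamma law with shape $b$ is $\frac12\log(2\pi eb)+O(1/b)$. Hence its Kullback–Leibler divergence from $N(b,b)$ is $O(1/b)$. By independence of increments, the law of $(\Gamma_{t_j})_j$ is within $CJ^{-1/2}$ of that of $(t_j+W(t_j))_j$.

Put $\xi_{J-1}:=W(m)/\sqrt m$ and $\xi_j:=(W(t_{j+1})-W(t_j))/\sqrt{b_j}$. Call the boundaries *good* if $|\xi_j|\le\log j$ for $J-1\le j<N$. This fails with probability at most $C/J$.

Choose odd $C^1$ functions $\chi_j$ with $|\chi_j'|\le1$, $|\chi_j|\le2\log j$, and $\chi_j(x)=x$ for $|x|\le\log j$. Define
$$D_j:=\sqrt{b_j}\,\chi_j(\xi_j),\qquad W_j:=\sqrt m\,\chi_{J-1}(\xi_{J-1})+\sum_{J\le i<j}D_i .$$
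For good boundaries $W_j=W(t_j)$. In all cases
$$|D_j|\le Cj\log j,\qquad|W_j|\le Cj^2\log j,\qquad EW_j^4\le Ct_j^2.\tag{4.4}$$
Since $J$ is large, all arguments of $h$ used below for block $j$ lie in $[t_j/2,2t_j]$.

*Step 2: the interior of a block.* Condition on good boundaries. Write $b=b_j$, $D=D_j$, $x=t_j+W_j$ and $y=x+b+D$. The sets $\mathbf u_j$ are then independent. The set $\mathbf u_j$ is a sample of size $\nu=b-1$ from the density on $[0,1]$ proportional to $e^{-h(\tau(u))}$, where $\tau$ is defined by
$$\int_x^{\tau(u)}e^h=u\int_x^ye^h .$$
The oscillation of $h$ on $[x,y]$ is $O(1/j)$, so $\tau(u)=x+ub+O(j\log j)$. Put
$$f(u):=\frac1b\int_x^{x+b}h-h(x+ub).$$
Then $\int_0^1f=0$ and $|f|+|f'|\le C/j$. Up to an additive constant, the log-density of the sample is $f+O(j^{-2}\log j)$. Replacing the density by $e^f/\int e^f$ therefore costs at most $Cj^{-2}\log^2j$ in $H^2$ for the whole block.

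Consider the following two densities with respect to $\mu_j$:
$$p_1:=\prod_{u\in\mathbf u_j}\frac{e^{f(u)}}{\int e^f},\qquad p_2:=\exp\Big(\sqrt b\int f\,d\beta_j-\frac b2\int f^2\Big).$$
Under $p_1$, the set $\mathbf u_j$ is a sample from $e^f/\int e^f$, and $\beta_j$ is generated by $\Lambda'$. Under $p_2$, the process $\beta_j$ is a Brownian bridge plus $\sqrt b\int_0^uf$, and $\mathbf u_j$ is generated by $\Lambda$.

Both densities have bounded second moments under $\mu_j$, because $b\|f\|_\infty^2\le C$. Furthermore $\nu\log\int e^f=\frac b2\int f^2+O(1/j)$. Integration by parts yields
$$|\log p_1-\log p_2|\le\frac Cj\Big(1+\sup|\sqrt\nu\,\mathbb G_\nu-\sqrt b\,\beta_j|\Big).$$
By (4.3) and the Cauchy–Schwarz inequality,
$$H^2(p_1,p_2)\le E_{\mu_j}\big[(p_1+p_2)(\log p_1-\log p_2)^2\big]\le Cj^{-2}\log^2j .$$

Now sum over $j$ and use Step 1. Up to a total variation error $CJ^{-1/2}\log J$, the joint law of $\Gamma_m$, $B$ and the output of $\Lambda'$ can be generated as follows. Take the boundaries $t_j+W(t_j)$, put $L_j=\log(b^{-1}\int_x^ye^h)$, and use $p_2$ in each block.

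In this construction we realize the Brownian bridges as the negatives of the standardized bridges of $W$ on the blocks, which are independent of the $\xi_j$. For good boundaries, (4.2) shows that the resulting path has on block $j$ the differential
$$\big[h(t+W_j)+\kappa_j(t_j+W_j,D_j)\big]dt+dW(t),\tag{4.5}$$
where
$$\kappa_j(x,D):=\log\Big(\frac1b\int_x^{x+b+D}e^h\Big)-\frac1b\int_x^{x+b}h-\frac Db .$$

*Step 3: linearization.* For $t_j\le t<t_{j+1}$ define
$$r(t):=\Big[h(t+W_j)-h(t)+\frac{cW_j}t\Big]+c\,\frac{W(t)-W(t_j)}t+\kappa_j(t_j+W_j,D_j).$$
Let $\varphi:=Rr$, with $R$ from Lemma 3.2. For good boundaries, the path (4.5) is exactly $Z[W+\varphi]$.

Complete the $\xi_j$ to a system of coordinates as in Lemma 3.1, and let $\nabla$ be the gradient in these coordinates. Then $|\nabla W_j|^2\le t_j$ and $|\nabla D_j|^2\le b_j$. We bound the three terms of $r$ in turn.

By (4.1), $|h'(t+s)+c/t|\le C(\bar A(2t)/t+|s|/t^2)$ for $|s|\le|W_j|$. So the first term is bounded in modulus by $C(\bar A(2t)|W_j|/t+W_j^2/t^2)$. Its gradient has norm at most $C\sqrt t\,(\bar A(2t)/t+|W_j|/t^2)$.

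The second term is linear in $W$. Its variance and its squared gradient are both at most $Cb_j/t^2\le Ct^{-4/3}$.

For the third term we have, in the range (4.4),
$$|\kappa_j|\le C\frac{\log^2j}{j^2},\qquad|\partial_D\kappa_j|\le C\frac{\log j}{j^3},\qquad|\partial_x\kappa_j|\le C\Big(\frac{\bar A(2t_j)}{t_j}+\frac1{j^4}\Big).$$
To see the first bound, split $\kappa_j$ into three parts. One is $\log(1+D/b)-D/b$. The next is the difference between the logarithm of the mean of $e^h$ and the mean of $h$ over $[x,y]$, which is $O(j^{-2})$. The last is the difference between the means of $h$ over $[x,y]$ and $[x,x+b]$, which is $O(|D|/t_j)$. The second bound follows from
$$\partial_D\kappa_j=\frac{e^{h(y)}}{\int_x^ye^h}-\frac1b=\frac{1+O(1/j)}{b+D}-\frac1b .$$
The third holds because $\partial_x\kappa_j$ is the difference of two weighted means of $h'$ over subintervals of $[x,x+2b]$.

Together with (4.4), these estimates give
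$$Er(t)^2+\sup|\nabla r(t)|^2\le C\Big(\frac{\bar A(2t)^2}t+t^{-4/3}\log^4t\Big).$$
Multiply by $\omega^2$ and integrate over $[m,k]$. Use $\omega\le w$ and (2.1) for the first summand, and $\omega\le(t/m)^{1/10}$ for the second. Lemma 3.2, applied to $r$ and to each of its partial derivatives, yields
$$E\|\varphi\|_{\mathbb H}^2+\sup\sum_i\|\partial\varphi/\partial\xi_i\|_{\mathbb H}^2\le C\big(\varepsilon_n+m^{-1/3}\log^4m\big).$$

By Lemma 3.1, there is on an enlarged space a Brownian motion $W^\circ$ that equals $W+\varphi$ with probability at least $1-\eta/2$. Put $\Gamma^\circ:=m+W(m)$. Step 2 now gives (i) and the first assertion of (ii). The last two assertions follow from $|\varphi(m)|\le\sqrt m\|\varphi\|_{\mathbb H}$ with Chebyshev's inequality, and from $\varphi(m)=0$ for $\gamma\le-0.55$. □

## 5 Reconstruction of the Extreme Spacings

The first $m-1$ spacings are far from Gaussian. They depend on the others only through $\Gamma_m$, and we shall generate them afresh. For $\gamma<-1/2$ the lower spacings do not determine $\Gamma_m$, so we draw it from an estimate of its conditional law.

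In this section $\varepsilon_n\to0$ unless stated otherwise. The number $m$ is fixed as $n\to\infty$, and convergence is uniform over $\mathcal F_n$.

**Lemma 5.1.** *There are functions $\hat\gamma,\hat h,\hat W$ of $Z[W]$ and of a standard normal variable $\zeta$, not depending on $F$, with the following property. For each $F$, one can realize $\zeta$ as a function of $W|_{[m,k]}$ that is independent of $Z[W]$, in such a way that*
$$\hat\gamma-\gamma\xrightarrow{P}0,\qquad\hat h-h(m)\xrightarrow{P}0,\qquad\hat W-W(m)\xrightarrow{P}0 .$$

**Proof.** Choose $l=l_n\to\infty$ with $4l\le k$ and $\varepsilon_n^{1/2}\log l\to0$. Let $Z_1$ and $Z_2$ be the means of $dZ$ over $[l,2l]$ and $[2l,4l]$. By (1.3), their variances are $O(1/l)$. Let $\hat c=1+\hat\gamma$ be the point of $[-\bar\gamma,1+\bar\gamma]$ nearest to $(Z_1-Z_2)/\log2$, and put
$$\hat h:=Z_1+\hat c\int_1^2\log(lu/m)\,du .$$
By (4.1), both estimation errors are $O_P((\varepsilon_n^{1/2}+l^{-1/2})\log l)=o_P(1)$.

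Let $v(t):=t/m$ for $t\le m$ and $v(t):=(t/m)^c$ for $t\ge m$. With $dZ^0:=dZ-h\,dt$ we have
$$W(t)=v(t)\Big(W(m)+\int_m^t\frac{dZ^0}v\Big),\qquad t\ge m .$$
For $m<s\le k$ put
$$\sigma_s^{-2}:=\int_0^sv'^2=\frac1m\Big(1+c^2\int_1^{s/m}x^{2\gamma}dx\Big),\qquad\zeta_s:=\sigma_s\int_0^sv'\,dW .$$
Inserting the formula for $W$ into $\zeta_s$ gives
$$W(m)=\pi_s+\sigma_s\zeta_s,\qquad\pi_s:=-\sigma_s^2\int_m^s\Big(v'(t)+\frac1{v(t)}\int_t^sv'^2\Big)dZ^0(t).\tag{5.1}$$
Since $\mathcal Dv=0$ on $[m,s]$, the standard normal variable $\zeta_s$ is uncorrelated with the increments of $Z$ on $[m,s]$, and so independent of them. Hence $\pi_s$ is the conditional mean of $W(m)$ given these increments. In particular $E(\pi_k-\pi_s)^2=\sigma_s^2-\sigma_k^2$.

As $s\to\infty$, $\sigma_s^2$ decreases to $\sigma_\infty^2$, which equals $m|2\gamma+1|/\gamma^2$ for $\gamma<-1/2$ and $0$ otherwise. This limit is continuous in $\gamma$. By Dini's theorem, the convergence is uniform.

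Realize $\zeta$ as $\zeta_k$. For fixed $s$, define $\hat\pi_s$ and $\hat\sigma_s$ by substituting $\hat c$ for $c$ and $\hat h-\hat c\log(t/m)$ for $h(t)$. The integrand in (5.1) and its $t$-derivative are continuous in $(c,t)$. Integration by parts therefore defines $\hat\pi_s$ pathwise and shows that $\hat\pi_s-\pi_s\to0$ in probability. Consequently
$$\hat\pi_s+\hat\sigma_s\zeta-W(m)=(\pi_s-\pi_k)+(\sigma_s-\sigma_k)\zeta+o_P(1).$$
The sum of the first two terms on the right has second moment at most $2(\sigma_s^2-\sigma_\infty^2)$. It remains to put $\hat W:=\hat\pi_s+\hat\sigma_s\zeta$, with $s=s_n\to\infty$ sufficiently slowly. □

**Lemma 5.2.** *For $-0.55\le\gamma\le\bar\gamma$, the generalized Pareto laws with shape $\gamma$ and scales $1$ and $e^d$ have Hellinger distance at most $C|d|^{9/10}$.*

**Proof.** On the logarithmic scale, the two root densities are translates of the absolutely continuous function
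$$\psi(y)=e^{y/2}(1+\gamma e^y)_+^{-(1+\gamma)/(2\gamma)},$$
read as a limit for $\gamma=0$. By Young's inequality, $\|\psi(\cdot+d)-\psi\|_2\le\|\psi'\|_{5/3}|d|^{9/10}$. Substitute $e^y=(e^{\gamma s}-1)/\gamma$ and put $z:=\int_0^se^{-\gamma u}du$. Then
$$\int|2\psi'|^{5/3}dy=\int_0^\infty e^{-5s/6}z^{-1/6}|1-cz|^{5/3}ds\le C\int_0^\infty e^{-5s/6}\big(z^{-1/6}+z^{3/2}\big)ds .$$
This is bounded uniformly in $\gamma$, because $\min(s,1)/C\le z\le se^{0.55s}$ and $0.825<5/6$. □

**Proof of Theorem 2.1.** Suppose that $\varepsilon_n\to0$, and fix a large cube $m$.

*From $S$ to $Z$.* By Proposition 4.1(i), $\Lambda'$ produces the increments on $[m,k]$ with error at most $\eta$. It remains to extend $Z[W]$ to $[1,m]$.

On $[0,m]$ write $W(t)=tW(m)/m+\beta(t)$, where the bridge $\beta$ is independent of $W|_{[m,k]}$. On $[1,m]$,
$$dZ=\big(h(t)-\gamma W(m)/m\big)dt+d\beta-c\beta\,dt/t .$$
We simulate this path with a new bridge, using $\hat\gamma$, $\hat W$ and $\hat h-\hat c\log(t/m)$ in place of $\gamma$, $W(m)$ and $h(t)$. Let $f$ be the resulting change in the first term. By Lemma 5.1 and (4.1), $\sup_{[1,m]}|f|\to0$ in probability.

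Given $W|_{[m,k]}$, the simulated path has the law of the true one with $\beta$ replaced by $\beta+\varphi$. Here $\varphi$ is linear on $[0,1]$, vanishes at $0$ and at $m$, and solves
$$\mathcal D\varphi=f-(\hat c-c)\beta/t\quad\text{on }[1,m].$$
For fixed $m$, the solution operator from $L^2[1,m]$ to $\mathbb H$ is bounded uniformly in $c$. The map $g\mapsto g/t$ from $\mathbb H$ to $L^2[1,m]$ is Hilbert–Schmidt. By Lemma 3.1, the conditional total variation error tends to $0$ in probability. Hence
$$\limsup_n\delta(\mathcal E_n,\mathcal G_n)\le Cm^{-1/6}\log^2m .$$

*From $Z$ to $S$.* Let $G(\gamma,\sigma)$ be the law of an ordered generalized Pareto sample of size $m-1$ with shape $\gamma$ and scale $\sigma$. Put $\sigma(x):=me^{h(m)}(x/m)^{-\gamma}$.

Given $B$ and $\Gamma_m=x$, the excesses $(Y_i-Y_m)_{i<m}$ form an ordered sample from the law of $V(xu)-V(x)$, with $u$ uniform. Call their joint law $Q_x$. By (4.1), the derivative of this function of $u$ is
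$$-\sigma(x)\,u^{-c}\exp\big(O(\varepsilon_n^{1/2}(1+|\log u|))\big),\qquad m/2\le x\le2m .$$
Divide by $\sigma(x)$ and pass to a subsequence along which $\gamma$ converges. The densities then converge to the generalized Pareto density in the interior of its support. By Scheffé's lemma,
$$\sup_{m/2\le x\le2m}\|Q_x-G(\gamma,\sigma(x))\|\to0.\tag{5.2}$$
For the same reason, $G$ is continuous in its parameters with respect to total variation.

Our kernel draws $B$ from $\Lambda$. It draws the excesses from
$$\hat G:=G\big(\hat\gamma,\,me^{\hat h}(1+\hat W/m)^{-\hat\gamma}\big),$$
with an arbitrary definition if $\hat W\le-m$. Realize the input of the kernel by the Brownian motion $W^\circ$ of Proposition 4.1(ii), and realize $\zeta$ as in Lemma 5.1. The error of the kernel is then at most $\eta+E\|Q_{\Gamma^\circ}-\hat G\|$.

The event
$$\Omega:=\{|W^\circ(m)|\le m/4,\ |\Gamma^\circ-m-W^\circ(m)|\le m^{3/8}\}$$
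fails with probability at most $16/m+\eta+m^{1/4}\eta^2$. On $\Omega$, (5.2) and Lemma 5.1 give
$$\|Q_{\Gamma^\circ}-\hat G\|\le\big\|G\big(\gamma,\sigma(\Gamma^\circ)\big)-G\big(\gamma,\sigma(m+W^\circ(m))\big)\big\|+o_P(1).$$
If $\gamma\le-0.55$, the norm on the right vanishes except on an event of probability $\eta$. Otherwise the logarithms of the two scales differ by at most $Cm^{-5/8}$, and Lemma 5.2 bounds the norm by $C\sqrt m\,m^{-9/16}$. Thus
$$\limsup_n\delta(\mathcal G_n,\mathcal E_n)\le C\big(m^{-1/16}+m^{-1/12}\log^4m\big).$$
Letting $m\to\infty$ in both bounds proves $\Delta(\mathcal E_n,\mathcal G_n)\to0$.

*Necessity.* Suppose that $\varepsilon_n\ge\varepsilon>0$ along a subsequence. Let $F_0$ be the exponential law. Let $F_1$ have the same function $U$ on $(1,n^2]$, and let $\gamma_{F_1}$ increase beyond $n^2$ from $0$ to the limit $\gamma_1:=\theta/\sqrt{\log k}$. For small fixed $\theta>0$, both laws eventually belong to $\mathcal F_n$, and $\|P_{n,F_0}-P_{n,F_1}\|\le1/n$.

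The two Gaussian laws have the same mean. Their covariances are $I$ and $I+\lambda K$, with $\lambda=\gamma_1(1+\gamma_1)$. The squared Hilbert–Schmidt norm of $K$ is
$$2\int_1^k(t-1)t^{-2}dt\sim2\log k .$$
So the eigenvalues $x_i$ of $\lambda K$ tend to $0$ uniformly, and $\sum x_i^2\to2\theta^2$. The Hellinger affinity of the two laws is
$$\prod_i\Big(\frac{2\sqrt{1+x_i}}{2+x_i}\Big)^{1/2}\to e^{-\theta^2/8}<1 .$$
Kernels cannot increase total variation distance. Hence $\delta(\mathcal E_n,\mathcal G_n)$ does not tend to $0$. □

## 6 Reflection, Ordering and Testing: Proofs

**Proof of Theorem 2.2.** (i) The drift of the mirror image is $h^*(t)=-h(t)-\log(nt)$. By (1.3), the map
$$dZ\mapsto-dZ-\log(nt)\,dt\tag{6.1}$$
takes the law of $Z$ under $F$ exactly to its law under $F^*$. Let $M_n$ be this map, preceded and followed by the kernels of Theorem 2.1.

(ii) Put $A:=A_F(n/(8k))$; we may assume $k^{1/6}A\le1$. Then (2.1) holds for $F$ and $F^*$ with $\varepsilon_n\le Ck^{1/3}A^2$. Call an error *admissible* if it is of the order claimed in the theorem.

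By Proposition 4.1(i), the vector $(L_j)$ has the law of the block means of $dZ$, up to an admissible error. The first substitution in (2.2) is the action of (6.1) on these means. So it takes the law of $(L_j)$ under $F$ to that under $F^*$, up to an admissible error.

Let $\Pi_c$ be the law of independent samples of sizes $b_j-1$ from the densities on $[0,1]$ proportional to $\exp(cub_j/t_j)$. For good boundaries, (4.1) and (4.4) show that the log-density in Step 2 of Section 4 equals
$$\text{const}+cub_j/t_j+O\big(A/j+j^{-2}\log j\big).$$
The squared Hellinger distance between the conditional law of $(\mathbf u_j)$ and $\Pi_c$ is thus at most
$$C\sum_{J\le j<N}\big(A^2+j^{-2}\log^2j\big)\le C\big(k^{1/3}A^2+J^{-1}\log^2J\big).$$
The $L_j$ are functions of the boundaries. Up to an admissible error, $(\mathbf u_j)$ is therefore independent of $(L_j)$ and has law $\Pi_c$. Under $F^*$ the same holds with $\Pi_{1-c}$.

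The involution $u\mapsto(1-u)/(1-\theta_ju)$ equals $1-u+O(1/j)$, and its derivative is proportional to $(1-\theta_ju)^{-2}$. Also $2\theta_j=b_j/t_j+O(j^{-2})$. Hence it takes the $j$th density of $\Pi_c$ to one whose logarithm is
$$\text{const}+(1-c)ub_j/t_j+O(j^{-2}).$$
So the image of $\Pi_c$ is within $CJ^{-1/2}$ of $\Pi_{1-c}$, which is admissible. □

**Proof of Corollary 2.1.** Regular variation gives $A_F(n/(8k))=O(A_F(n/k))$. So Theorem 2.2(i) applies, for instance with $\varepsilon_n=k^{-1/2}$. Take a fixed $F^*$ with $a^*(x)=1/(xa(x))$ for all large $x$. Its index is $\gamma^*=-1-\gamma>-1/2$.

The function $\gamma_{F^*}-\gamma^*=-(\gamma_F-\gamma)$ tends to $0$, eventually has constant sign, and is regularly varying in modulus. By de Haan and Ferreira (2006, Theorem 2.3.12), $F^*$ satisfies the second order condition with this auxiliary function, which is $o(k^{-1/2})$ at $n/k$. Under $F^*$, Theorem 2.2 of Drees, de Haan and Li (2002) therefore applies to the $k-1$ excesses over $Y_k$. By Drees, Ferreira and de Haan (2004), $\sqrt k(\hat\gamma^*-\gamma^*)$ is asymptotically $N(0,(1+\gamma^*)^2)$, and $(1+\gamma^*)^2=\gamma^2$. Both statistics are functions of the spacings, so these limits carry over to $M_nP_{n,F}$. □

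**Proof of Theorem 2.3.** Choose $\bar\gamma$ so that both indices are covered. By (2.3) and Theorem 2.1, we may pass to the Gaussian experiments. After subtraction of a known drift, $\mathcal E_n(\gamma)$ corresponds to the signal $\log\ell(n/t)$ in noise with covariance $I+\lambda K$. Let $\lambda'$ be the value belonging to $\gamma'$.

If $\lambda\le\lambda'$, add $\sqrt{\lambda'-\lambda}\,\tilde W(t)\,dt/t$, where $\tilde W$ is an independent Brownian motion. This produces the second experiment exactly.

Let $\lambda>\lambda'\ge-1/4$, and consider $\ell\equiv1$ and $\ell\equiv\exp(k^{-1/2})$. The two Gaussian laws have total variation distance $2\Phi(d_\lambda/2)-1$, where $\Phi$ is the standard normal d.f. and
$$d_\lambda^2=k^{-1}\langle1,(I+\lambda K)^{-1}1\rangle .$$
Since $0\le K\le4$, the spectral theorem gives
$$d_\lambda^2\le\frac1{\min(1,1+4\lambda)},\qquad d_{\lambda'}^2-d_\lambda^2\ge\frac{\lambda-\lambda'}{(1+4|\lambda|)^2}\,\frac{\langle1,K1\rangle}k .$$
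Moreover $\langle1,K1\rangle/k\to2$. So the distance between the two laws for $\gamma'$ eventually exceeds that for $\gamma$ by a fixed positive amount. Hence $\delta(\mathcal E_n(\gamma),\mathcal E_n(\gamma'))$ stays away from $0$. □

**Proof of Theorem 2.4.** By (2.3) and Theorem 2.1, it suffices to work with $Z$. We use a chi-square test and a mixture over random signs, as in Ingster and Suslina (2003). Put $D:=\lceil(k\alpha_n^2)^{2/5}\rceil$. Then $D\to\infty$, $k(r_n^*)^2\sim\sqrt D$ and $r_n^*\sim\alpha_n/D$.

*Upper bound.* Let $s_i:=k(i/D)^4$ and $I_i:=(s_{i-1},s_i]\cap[1,k]$ for $1\le i\le D$, and omit cells of length zero. Let $\mathcal S\subset L^2[1,k]$ be spanned by $\log t$ and the indicators of the cells. Let $\Pi$ be the projection onto the orthogonal complement of $\{1,\log t\}$ in $\mathcal S$. By (4.1),
$$\operatorname{dist}(h,\mathcal S)^2\le\alpha_n^2\sum_i\int_{s_{i-1}}^{s_i}\log^2(s_i/t)\,dt\le\frac{Ck\alpha_n^2}{D^2}\le C\sqrt D .$$
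Hence $\|\Pi h\|_2^2\ge kd_n(F)^2-C\sqrt D$, while $\Pi h=0$ under the null hypothesis.

Let $Q$ be the sum of $(\int f\,dZ)^2-1$ over the elements $f$ of an orthonormal basis of the range of $\Pi$. We have
$$0\le\operatorname{tr}(\Pi K\Pi)\le4+\sum_i\frac{\langle1_{I_i},K1_{I_i}\rangle}{|I_i|}\le4+\sum_i\frac{2|I_i|}{s_i}=O(\log D).$$
By (1.3), $EQ=\|\Pi h\|_2^2+O(\log D)$ and $\operatorname{Var}Q\le C(D+\|\Pi h\|_2^2)$. If $r_n/r_n^*\to\infty$, reject when $Q>kr_n^2/2$. By Chebyshev's inequality, both error probabilities tend to $0$ uniformly.

*Lower bound.* Fix $\gamma$ and suppose that $r_n/r_n^*\to0$. Choose integers $p=p_n$ with $p/D\to\infty$ and $pr_n/\alpha_n\to0$. Let $\psi\ne0$ be smooth, supported in $(0,1)$, and such that $|\psi''|\le1/4$. Divide $[k/2,k]$ into $p$ equal intervals with left endpoints $x_i$, and put
$$g_i(t):=\frac{k\alpha_n}{2p^2}\,\psi\Big(\frac{2p(t-x_i)}k\Big).$$
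For each choice of signs let $g:=\sum\pm g_i$, and define $F$ through $h=-c\log t+\mathcal Dg$. This $F$ has index $\gamma$. It eventually belongs to $\mathcal H_n$, because
$$|t(\mathcal Dg)'|\le\alpha_n/2+O(\alpha_n/p).$$

We have $\|g'\|_2\asymp\sqrt k\,\alpha_n/p$. Both $cg/t$ and the projection of $g'$ onto the span of $1$ and $\log t$ have norm $O(\sqrt k\,\alpha_n/p^2)$; for the projection, integrate by parts. Thus $d_n(F)\asymp\alpha_n/p$, which eventually exceeds $r_n$.

These alternatives arise from the null model $h=-c\log t$ by replacing $W$ with $W+g$. The $g_i$ are orthogonal in $\mathbb H$, and $\|g_i\|_{\mathbb H}^2\le Ck\alpha_n^2/p^3$. For independent uniform signs, the chi-square divergence of the law of $W+g$ from that of $W$ is therefore
$$\cosh^p\big(\|g_1\|_{\mathbb H}^2\big)-1\le\exp\big(C(D/p)^5\big)-1\to0 .$$
So the mixture of the alternatives is asymptotically indistinguishable from the null model, and $R_n(r_n)\to1$. □

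## References

[1] Beirlant, J., Dierckx, G., Goegebeur, Y. and Matthys, G. (1999). Tail index estimation and an exponential regression model. *Extremes* **2**, 177–200.

[2] Bücher, A. and Segers, J. (2017). On the maximum likelihood estimator for the generalized extreme-value distribution. *Extremes* **20**, 839–872.

[3] Dietrich, D., de Haan, L. and Hüsler, J. (2002). Testing extreme value conditions. *Extremes* **5**, 71–85.

[4] Drees, H. (1995). Refined Pickands estimators of the extreme value index. *Ann. Statist.* **23**, 2059–2080.

[5] Drees, H. (2001). Minimax risk bounds in extreme value theory. *Ann. Statist.* **29**, 266–294.

[6] Drees, H., Ferreira, A. and de Haan, L. (2004). On maximum likelihood estimation of the extreme value index. *Ann. Appl. Probab.* **14**, 1179–1201.

[7] Drees, H., de Haan, L. and Li, D. (2002). Approximations to the tail empirical distribution function with application to testing extreme value conditions. Preprint No. 74, Universität des Saarlandes. Published in *J. Statist. Plann. Inference* **136** (2006), 3498–3538.

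[8] Falk, M. (1995). LAN of extreme order statistics. *Ann. Inst. Statist. Math.* **47**, 693–717.

[9] Feuerverger, A. and Hall, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. *Ann. Statist.* **27**, 760–781.

[10] de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer, New York.

[11] Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

[12] Janssen, A. and Marohn, F. (1994). On statistical information of extreme order statistics, local extreme value alternatives, and Poisson point processes. *J. Multivariate Anal.* **48**, 1–30.

[13] Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **32**, 111–131.

[14] Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399–2430.

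[15] Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* **15**, 166–187.

[16] Ray, K. and Schmidt-Hieber, J. (2019). Asymptotic nonequivalence of density estimation and Gaussian white noise for small densities. *Ann. Inst. H. Poincaré Probab. Statist.* **55**; arXiv:1802.03425.

[17] Reiss, R.-D. (1989). *Approximate Distributions of Order Statistics.* Springer, New York.

[18] Yor, M. (1992). *Some Aspects of Brownian Motion, Part I.* Birkhäuser, Basel.
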